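# Choosing the Number of Communication Rounds from Noisy Models: A Fourth-Root Barrier and Its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**—In differentially private federated learning (FL), accuracy depends on the number of communication rounds, and this number is often chosen with the help of unprotected test losses. We ask whether the server could choose it from the noisy models that it already receives. We show that it cannot, and we determine the exact cost. Consider convex losses with $d$ parameters and effective dimension $r$, whose minimizer lies at an unknown distance $R\in[1,\rho]$. In units of the privacy noise, tuned noisy gradient descent has error $R\sqrt r$, whatever $d$ is. The best protocol that sees only noisy models has error of order $R\min\{r\rho,\ r+\sqrt{d\ell}+\ell\}^{1/2}$, with $\ell=\ln(e+r\rho/\sqrt d)$, until the trivial bound is reached. We also find the sharp constant: for rank-one hinge losses and $1\ll\ell\ll d$, the optimal error is $(1+o(1))R(4d\ell)^{1/4}$. Thus tuning depends polynomially on the dimension even when training does not. Finally, for linear models, one additional private scalar per round removes the dependence on $d$.

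**Index Terms**—Federated learning, differential privacy, communication rounds, price of adaptivity.

## 1 Introduction

Federated learning (FL) lets mobile terminals (MTs) train a common model without handing over their data. If the server is not trusted, each MT perturbs its uploads to obtain differential privacy (DP). A fixed privacy budget then makes the number of communication rounds $T$ a delicate choice. Too few rounds leave the model far from the optimum, while too many force a large noise in every round.

The work in [1] studied this tradeoff for its user-level DP (UDP) algorithm. It considered two ways to find a good $T$. The first is exhaustive search. The second is communication rounds discounting (CRD), which shortens the remaining horizon whenever the test loss stalls. Both consult loss values that are reported without noise. It would be preferable to drop these reports, and this looks possible, since the server already holds every noisy model. We therefore ask: *if the noisy models suffice to train, do they also suffice to decide how long to train?*

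Several lines of research come close to this question. The works in [2], [3] optimized the number of rounds or the allocation of the budget. The work in [4] showed that, for linear models, the error of noisy gradient descent depends on the rank of the features and not on the dimension $d$. However, its tuning uses the norm of the minimizer. The work in [5] removed this knowledge through private model selection by a trusted curator. Like the tuning methods in [6], [7], it evaluates candidates on the data. The work in [8] used private loss values to set the learning rate. It also observed empirically that gradient-based rules deteriorate under DP when the model is large.

Adaptation from gradients alone is the subject of parameter-free optimization. The work in [9] handled unbounded privacy noise, but its bound contains the total noise variance, which gives a factor $\sqrt d$ here. The work in [10] used one-dimensional examples to prove that uncertainty by a factor $\rho$ in the distance to the optimum costs $\sqrt{\ln\rho}$. The polynomial lower bounds in [10], [11] require that the scale of the gradients or of the noise be unknown too. In our setting both are known.

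In statistics, $d^{1/4}$ is the classical threshold for detecting a signal of unknown direction [12]. The work in [13] found the corresponding barrier for residual-based early stopping in linear inverse problems. There the barrier comes from restricting what the stopping rule may look at, and it disappears once all observations can be inspected. Our server sees the whole transcript and chooses its queries adaptively.

Our contributions are as follows.

- We determine, up to absolute constants, the optimal error of protocols that see only noisy models. We also determine its sharp constant for small effective dimension (Theorem 1). For rank-one losses and $\rho=d$, the bounds of [9], [10] leave a gap between $\sqrt{\ln d}$ and $\sqrt d$. The answer is $(1+o(1))(2d\ln d)^{1/4}$.
- We attain this constant with a closed-form rule, termed likelihood-ratio scaling (Theorem 2).
- We show that one private scalar per round restores a dimension-free error for linear models (Theorem 3).
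- We show that every protocol without additional reports loses a factor of order $\sqrt{d\ln\rho}$ against exhaustive search on some hinge loss, when $\rho\ge d$ (Theorem 4).

Section 2 sets up the model, and Section 3 establishes the barrier. Section 4 presents the two algorithms, Section 5 makes the comparison with exhaustive search, and Section 6 concludes. The letter $c$ denotes positive absolute constants.

**Table 1. Main notation**

| Symbol | Meaning |
|---|---|
| $U,\ n,\ d$ | Numbers of MTs, samples per MT and parameters |
| $C,\ \mu$ | Gradient bound and privacy parameter |
| $h_t$ | Share of the budget spent in round $t$ |
| $Y_t=G_t+W_t$ | Accumulated uploads, split into signal and noise |
| $R,\ \rho$ | Bound on $\Vert w^*\Vert$ and its largest value |
| $r$ | Bound on the effective dimension |
| $\mathcal E,\ \Gamma$ | Expected excess loss and minimax value of $\mathcal E/R$ |

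## 2 Preliminaries

This section describes the learning task, the protocols under study and the class of losses.

### 2.1 Federated Learning

Each of $U$ MTs holds $n$ samples. A sample $z$ has a convex loss $f(\cdot;z)$ on $\mathbb R^d$. Its subgradients have norm at most $C$, so clipping at $C$ is inactive. We write $\nabla$ for a fixed choice of subgradient.

Let $F_i$ be the average loss of MT $i$, and let $F$ be the average of the $F_i$. We assume that $F$ has a minimizer $w^*$. The error of an output $\hat w$ is $\mathcal E=\mathbb EF(\hat w)-F(w^*)$.

All MTs take part in every round. We do not impose the smoothness and Polyak–Łojasiewicz conditions used in the analysis of [1], so hinge losses are included. A *linear model* has $f(w;z)=\varphi_z(\langle x_z,w\rangle)$, where $\|x_z\|=1$ and $\varphi_z$ is convex and $C$-Lipschitz.

### 2.2 Threat Model

The server is honest but curious and sees every upload. In round $t$ it announces a model $w^t$ and a share $h_t>0$, subject to $\sum_th_t\le1$. MT $i$ returns

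$$w^t-\eta\nabla F_i(w^t)+\mathcal N(0,\sigma_t^2I),\qquad \sigma_t=\frac{2\eta C}{n\mu\sqrt{h_t}} .$$

Adaptively chosen Gaussian mechanisms satisfy $\mu$-Gaussian DP if their squared sensitivity-to-noise ratios sum to at most $\mu^2$ [14]. Hence each MT has this guarantee for the replacement of one sample.

We measure the loss in units of $2C/(n\mu\sqrt U)$, so that $C=n\mu\sqrt U/2$ from now on. Averaging the uploads then gives the server

$$y_t=h_tg_t+\sqrt{h_t}\,Z_t,\qquad g_t=-\nabla F(w^t),\quad Z_t\sim\mathcal N(0,I).\tag{1}$$

We put $G_t=\sum_{k<t}h_kg_k$, $W_t=\sum_{k<t}\sqrt{h_k}Z_k$ and $Y_t=G_t+W_t$.

**Definition 1.** A *model-only protocol* runs for finitely many rounds. It chooses every pair $(w^t,h_t)$, and its output, as arbitrary randomized functions of the earlier uploads.

UDP starts from $w^0=0$ and has $h_t=1/T$, so that

$$w^t=\eta T\,Y_t .\tag{2}$$

Thus the number of rounds acts through the *gain* $\eta T$. The noise recalculation of [1] is $h_t=(1-\sum_{k<t}h_k)/(T-t)$, and it is model-only whenever $T$ is updated from the uploads. Restarts, momentum and server-side learning rates are also covered. CRD itself is not model-only, because it reads test losses.

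### 2.3 Effective Dimension

Let $\mathcal G$ be the closed convex hull of all negative subgradients of $F$. It contains $0$. The following variant of the statistical dimension [15] measures how much noise energy the gradients can cancel.

**Definition 2.** With $Z\sim\mathcal N(0,I)$, the effective dimension of $F$ is

$$r(F)=\sup_{\bar g\in\mathcal G}\Big\{d-\mathbb E\min_{g\in\mathcal G}\|Z+g-\bar g\|^2\Big\}.$$

We also use $\Sigma(z)=\max_{g\in\mathcal G}\{-2\langle z,g\rangle-\|g\|^2\}$. Taking $\bar g=0$ shows that $\mathbb E\Sigma(Z)\le r(F)$.

**Lemma 1.**

1. If $\mathcal G\subseteq V+\mathcal B$ for a subspace $V$ and a bounded set $\mathcal B$, then $r(F)\le\dim V+2\,\mathbb E\sup_{x\in\mathcal B}\langle Z,x\rangle$.
2. Let $r(F)\le r$ and $\|w^*\|\le R$. Suppose a protocol uses $T$ equal shares $h=1/T$ and outputs the average of its integrable models $w^0,\dots,w^{T-1}$. With $s=\|\mathbb EG_T\|$,

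$$\mathbb E\|Y_T\|^2\ge s^2+d-r,\qquad \mathcal E\le Rs-h\sum_{t<T}\mathbb E\langle g_t,w^t\rangle.\tag{3}$$

*Proof:* Let $\Pi$ be the projection onto $V^\perp$. Then

$$\|Z+g-\bar g\|^2\ge\|\Pi Z\|^2-2\sup_{x\in\mathcal B}\langle-\Pi Z,x\rangle-2\langle\Pi Z,\bar g\rangle .$$

Take expectations. By symmetry and Jensen's inequality, replacing $-\Pi Z$ by $Z$ can only increase the expected supremum. This proves 1).

For 2), the vector $W_T$ is standard Gaussian, and both $G_T$ and $\bar g=\mathbb EG_T$ lie in $\mathcal G$. Hence $\mathbb E\|Y_T\|^2=s^2+\mathbb E\|W_T+G_T-\bar g\|^2\ge s^2+d-r$. The last claim follows from $F(w^t)-F(w^*)\le\langle g_t,w^*-w^t\rangle$. ∎

For a linear model, part 1) shows that $r(F)$ is at most the rank of the features. It is also at most $2C$.

Let $\mathcal F(R,r)$ be the class of problems with $r(F)\le r$ that have a minimizer of norm at most $R$. We study

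$$\Gamma=\inf_{\text{model-only protocols}}\ \sup_{1\le R\le\rho}\ \sup_{\mathcal F(R,r)}\ \frac{\mathcal E}{R}.$$

The protocol may depend on $d,C,r$ and $\rho$, but not on $R$.

## 3 Performance Analysis

We first recall what UDP achieves when $R$ is known. We then bound the server's ability to detect a signal, and use this bound to determine $\Gamma$.

### 3.1 UDP with a Known Radius

The next lemma is the bound of [4], with the rank replaced by the effective dimension.

**Lemma 2.** On $\mathcal F(R,r)$, the average model of UDP satisfies

$$\mathcal E\le\frac{R^2}{2\eta T}+\frac{\eta Tr}{2}+\frac{\eta C^2}{2}.$$

*Proof:* Expanding $\|Y_{t+1}\|^2$ and summing over $t$ gives $\mathbb E\|Y_T\|^2\le2h\sum_t\mathbb E\langle g_t,Y_t\rangle+C^2/T+d$. By (2) and (3), $\mathcal E\le Rs-\frac{\eta T}2(s^2-r-C^2/T)$. Now maximize over $s$. ∎

For a small learning rate, the choice $T\approx R/(\eta\sqrt r)$ gives error about $R\sqrt r$. Hence $\rho$ is the factor by which the right number of rounds is uncertain. The blind guess $\eta T=\sqrt{\rho/r}$, with $\eta\to0$, gives $\Gamma\le\sqrt{r\rho}$.

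### 3.2 Bound on Detection

Define

$$K_d(\gamma)=\frac12\Big[\gamma^2-d\ln\Big(1+\frac{\gamma^2}d\Big)\Big]=\frac12\int_0^{\gamma^2}\frac{x\,dx}{d+x}.$$

For $0<\theta\le1$, the integral form gives

$$\frac{\gamma^4}{4(d+\gamma^2)}\le K_d(\gamma)\le\min\Big\{\frac{\gamma^4}{4d},\frac{\gamma^2}2\Big\},\qquad K_{d-3}(\theta\gamma)\le\frac{d\,\theta^2}{d-3}K_d(\gamma).\tag{4}$$

In our hard instances all samples have the same loss. The differences between the MTs' uploads are then independent noise, so the server learns only (1). For a unit vector $u$, let

$$F_0(w)=\kappa\|w\|,\qquad F_u(w)=\kappa\|w\|+\gamma\,(\rho-\langle u,w\rangle)_+ .$$

At the kink of either term we use its zero subgradient. Fix a model-only protocol. Let $P_0$ be the law of its run on $F_0$. Let $P_1$ be the joint law of a uniformly random $u$ and the run on $F_u$.

**Lemma 3.** Let $d\ge4$.

1. Every unit vector $v$ computed by the server satisfies $\mathbb E_{P_1}\langle u,v\rangle^2\le(2\gamma^2+2)/d$.
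2. For each $\alpha\in(0,1)$ there is a constant $c_\alpha$, depending only on $\alpha$, such that every event $B$ observed by the server satisfies

$$P_1(B)\le\alpha+c_\alpha e^{(1+\alpha)K_{d-3}(\gamma)}P_0(B).$$

*Proof:* See Appendix A. ∎

The difficulty in Lemma 3 is that the server's queries can switch the signal on and off in a way that depends on $u$. The lemma bounds the detection exponent for all such strategies.

We now fix the instances.

- If $1\le r<2$, put $\kappa=0$. The *near* instances are $H_v(w)=(1-\langle v,w\rangle)_+$ for unit vectors $v$.
- If $r\ge2$, put $\kappa=r/(4\sqrt d)$. The only near instance is $F_0$.
- In both cases the *far* instances are the $F_u$.

Assume that $\max\{1,\kappa\}\le\gamma\le C-\kappa$. Then $F_u$ is minimized at $\rho u$, with value $\kappa\rho$. Lemma 1 gives $r(F_u)\le1+2\kappa\sqrt d\le r$. Thus the far instances lie in $\mathcal F(\rho,r)$, and the near ones lie in $\mathcal F(1,r)$.

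The next lemma plays the two families against each other, following the asymmetric testing idea of [16], [10].

**Lemma 4.** Let $E_0$ and $E_1$ be the worst errors of the protocol on the near and far instances. For $\alpha\in(0,1)$, with $c'_\alpha$ depending only on $\alpha$,

$$\frac{E_1}\rho+\kappa\ge\gamma\,(1-3\alpha-\Xi),\qquad \Xi=c'_\alpha\,e^{(1+\alpha)K_{d-3}(\gamma)}\Big(\frac{\gamma E_0}{r\rho}\Big)^{1-\alpha}.\tag{5}$$

*Proof:* We first show that, for every $D>0$,

$$P_0(\|\hat w\|\ge D)\le11\,e^{1/(2\alpha)}\Big(\frac{4\sqrt d\,E_0}{rD}\Big)^{1-\alpha}.\tag{6}$$

For $r\ge2$ we have $\kappa\,\mathbb E_{P_0}\|\hat w\|\le E_0$. Then (6) follows from Markov's inequality and $\min\{1,x\}\le x^{1-\alpha}$.

For $r<2$, let $Q_v$ be the law of the run on $H_v$, and let $B_v=\{\langle v,\hat w\rangle\le-D/(2\sqrt d)\}$. Markov's inequality gives $Q_v(B_v)\le2\sqrt dE_0/D$. The gradients of $H_v$ have norm at most one and $\sum_t h_t\le1$. Conditioning round by round therefore gives $\mathbb E_{Q_v}(dP_0/dQ_v)^p\le e^{p(p-1)/2}$ for $p>1$. Hölder's inequality with $p=1/\alpha$ yields

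$$P_0(B_v)\le e^{1/(2\alpha)}Q_v(B_v)^{1-\alpha}.$$

For uniform $v$ and a fixed unit vector $x$, the variable $d\langle v,x\rangle^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality and symmetry, the average of $P_0(B_v)$ over $v$ is at least $\frac3{32}P_0(\|\hat w\|\ge D)$. This proves (6).

Now put $\lambda=2\gamma/\sqrt{\alpha d}$ and $D=\alpha\rho/\lambda$. Part 1) of Lemma 3 and $\gamma\ge1$ give $P_1(\langle u,\hat w\rangle>\lambda\|\hat w\|)\le\alpha$. Part 2) and (6) give $P_1(\|\hat w\|\ge D)\le\alpha+\Xi$. Outside these two events we have $\langle u,\hat w\rangle\le\alpha\rho$, and so $F_u(\hat w)\ge(1-\alpha)\gamma\rho$. Since $\mathbb E_{P_1}F_u(\hat w)\le E_1+\kappa\rho$, inequality (5) follows. ∎

### 3.3 Optimal Error with an Unknown Radius

Let $\ell=\ln(e+r\rho/\sqrt d)$, and define $\gamma_*>0$ by $K_d(\gamma_*)=\ell$. By (4),

$$\max\{2\sqrt{d\ell},\,2\ell\}\le\gamma_*^2\le2\sqrt{d\ell}+4\ell\le6\ell\sqrt d.\tag{7}$$

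**Theorem 1.** Let $d\ge200$, $\rho\ge1$ and $1\le r\le\min\{d,C^2/2\}$.

1. Up to absolute constant factors,
$$\Gamma\asymp\min\Big\{C,\ \sqrt{r\rho},\ \sqrt{r+\sqrt{d\ell}+\ell}\Big\}.$$
2. Along any sequence of parameters with $d\to\infty$, $\ell\to\infty$, $r=o(\gamma_*^2)$ and $C\ge\gamma_*$,
$$\Gamma=(1+o(1))\,\gamma_* .$$
If moreover $\ell=o(d)$, this equals $(1+o(1))(4d\ell)^{1/4}$.

For $r=1$, the lower bounds already hold for hinge losses with a single feature direction.

*Proof:* **Upper bounds.** The output $0$ gives $\Gamma\le C$, and Section 3.1 gives $\Gamma\le\sqrt{r\rho}$. Apply Theorem 2 below with $\gamma=\gamma_*$, and let $T\to\infty$. Using $r\rho e^{-\ell}\le\sqrt d$ and (7), we obtain

$$\Gamma\le\sqrt{r+\gamma_*^2}+\gamma_*\Big(\frac1{4\sqrt\ell}+\frac1{2\sqrt d}\Big).$$

This proves both upper bounds.

For the lower bounds, fix a protocol with $\mathcal E\le\Gamma'R$ on all the classes. Then $E_0\le\Gamma'$ and $E_1\le\Gamma'\rho$. Note also that $\kappa\le\sqrt r/4$.

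**Step 1: $\Gamma'\ge c\sqrt r$.** For $r<2$, consider the two losses $(1\mp w_1)_+$. Their sum is at least $2$, and the Kullback–Leibler (KL) divergence between their runs is at most $2$. The Bretagnolle–Huber inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ gives $\Gamma'\ge e^{-2}/2$.

For $2\le r\le d/100$, take $\gamma=\sqrt r$ and $\lambda=\sqrt{6r/d}$. By Lemma 3, $\langle u,\hat w\rangle\le\lambda\|\hat w\|$ holds with $P_1$-probability at least $1/2$. On this event $F_u(\hat w)\ge\rho\min\{\gamma,\kappa/\lambda\}\ge\rho\sqrt r/10$. Since $\kappa\le\sqrt r/40$, we get $\Gamma'\ge\sqrt r/40$. For larger $r$, use the subclass of effective dimension $d/100$.

**Step 2: the remaining terms.** Let $\gamma^2=\theta^2\min\{C^2,r\rho,\gamma_*^2\}$, where $\theta\le1/2$ is a small absolute constant. It suffices to prove $\Gamma'\ge c\gamma$. By Step 1 we may assume $\gamma\ge\sqrt r$, and then Lemma 4 applies. We may also assume $\Gamma'\le\gamma$.

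Take $\alpha=1/8$. By (4), $(1+\alpha)K_{d-3}(\gamma)\le\ell/2$. With $x=r\rho/\sqrt d$, inequality (7) gives

$$\frac{\gamma E_0}{r\rho}\le\theta^2\min\Big\{1,\frac{6\ell}x\Big\}\le24\,\theta^2\ell e^{-\ell},$$

where we used $e^\ell\le4\max\{1,x\}$. Hence $\Xi\le c(\theta^2\ell)^{7/8}e^{-3\ell/8}$, which is at most $1/8$ for small $\theta$. Now (5) gives $\Gamma'\ge\gamma/2-\kappa\ge\gamma/4$.

**Step 3: the sharp constant.** Fix $\theta\in(0,1)$, and then fix $\alpha>0$ with $(1+\alpha)\theta^2<1-\alpha$. Put $\gamma=\theta\gamma_*$. Since $\kappa=o(\gamma_*)$, Lemma 4 eventually applies. Either $\Gamma'>\gamma$, or (7) gives $\gamma E_0/(r\rho)\le6\ell/(e^\ell-e)$. In the second case, by (4),

$$\ln\Xi\le\big[(1+\alpha)\theta^2-(1-\alpha)+o(1)\big]\ell\to-\infty .$$

In both cases $\Gamma'\ge(1-3\alpha-o(1))\theta\gamma_*$. Let $\alpha\to0$ and then $\theta\to1$. ∎

Theorem 1 has three regimes when $C$ is large. If $r\rho\lesssim\sqrt d$, no use of the uploads improves on a blind guess of $T$ by more than a constant factor. If $r\gtrsim\sqrt{d\ell}+\ell$, not knowing $R$ costs only a constant factor. Otherwise the error is the detection threshold $\gamma_*$.

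The reason is that training and tuning face different amounts of noise. UDP moves along the noisy sum, and a low-rank loss ignores almost all of that noise. To decide how far to move, the server must find out whether the sum contains any signal, and here all $d$ coordinates interfere.

## 4 Scaling Methods in UDP

By (2), choosing $T$ amounts to choosing a gain. We now adapt the gain directly, first from the models alone and then with a private loss report.

Both methods use the betting approach to noisy gradients developed in [9]. They rely on the inequality

$$e^{\xi\chi-\xi^2/2}\le1+\chi\tanh\xi\qquad(\xi\ge0,\ |\chi|\le1),\tag{8}$$

which follows from convexity in $\chi$ and $\cosh\xi\le e^{\xi^2/2}$.

### 4.1 Proposed Likelihood-Ratio Scaling

Given $T$ and $\gamma>0$, put

$$h=\frac1T,\quad \nu=h^2C^2,\quad \tau=1+\frac{C^2}T,\quad r'=r+\frac{dC^2}T,\quad a=\frac{\gamma^2}{\tau d},\quad s_0=\sqrt{r'+\tau\gamma^2}.$$

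With $b(x)=a/(1+ax)$ and $\vartheta\sim\mathcal N(0,aI)$, define

$$\Psi(y,x)=\mathbb E\,e^{\langle\vartheta,y\rangle-x\|\vartheta\|^2/2}=(1+ax)^{-d/2}e^{b(x)\|y\|^2/2}.$$

This is the Gaussian mixture likelihood ratio [17] for a signal against pure noise.

**Algorithm 1: Likelihood-ratio scaling**

1. Set $Y_0=0$, $x_t=t(h+\nu)$ and $\omega=\rho e^{-K_d(\gamma)}/(b(\tau)s_0)$.
2. For $t=0,\dots,T-1$, broadcast the share $h$ and the model
$$w^t=\omega\,\Psi(Y_t,x_t)\,\frac{\tanh\big(b(x_t+\nu)\,hC\|Y_t\|\big)}{hC\|Y_t\|}\,Y_t ,$$
with $w^t=0$ if $Y_t=0$. Then set $Y_{t+1}=Y_t+y_t$.
3. Return the average of the $w^t$.

**Theorem 2.** For every $R\le\rho$, Algorithm 1 satisfies, on $\mathcal F(R,r)$,

$$\mathcal E\le Rs_0+\frac{\rho\,r'(1+\gamma^2/d)}{2s_0}\,e^{-K_d(\gamma)}.$$

*Proof:* Write $\Psi_t=\Psi(Y_t,x_t)$, and let $\mathbb E_t$ denote expectation given the past. The mixture formula gives $\mathbb E_t\Psi_{t+1}=\Psi(Y_t+hg_t,x_t+\nu)$.

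Put $\beta=b(x_t+\nu)$. Then $b(x_t)-\beta=\beta\,b(x_t)\nu\ge\beta^2\nu$. Hence, with $\xi=\beta hC\|Y_t\|$,

$$\frac{\mathbb E_t\Psi_{t+1}}{\Psi_t}\le(1-\beta\nu)^{d/2}e^{\beta\nu/2}\,e^{\beta h\langle g_t,Y_t\rangle-\xi^2/2}\le1+\frac{h\langle g_t,w^t\rangle}{\omega\Psi_t}.$$

The last step uses (8). The right side is at most $2$, so every $\Psi_t$ and $w^t$ is integrable. Summing over $t$ and using (3) gives

$$\mathcal E\le Rs-\omega(\mathbb E\Psi_T-1).\tag{9}$$

We have $x_T=\tau$. Write $b=b(\tau)=\gamma^2/(\tau(d+\gamma^2))$, which is less than $1$.

Suppose first that $s>s_0$. We have $b(s_0^2+d-r)=\gamma^2$. Jensen's inequality and (3) therefore give

$$\mathbb E\Psi_T\ge e^{K_d(\gamma)+b(s^2-s_0^2)/2}\ge1+e^{K_d(\gamma)}bs_0(s-s_0).$$

By (9) and the choice of $\omega$, we obtain $\mathcal E\le Rs-\rho(s-s_0)\le Rs_0$.

Suppose now that $s\le s_0$. We use $\|Y_T\|^2\ge\|W_T\|^2-\Sigma(W_T)$ and absorb $e^{b\|W_T\|^2/2}$ into the Gaussian density. This gives

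$$\mathbb E\Psi_T\ge\big[(1+a\tau)(1-b)\big]^{-d/2}\,\mathbb E\exp\Big(-\frac b2\,\Sigma\Big(\frac Z{\sqrt{1-b}}\Big)\Big).$$

Here $(1+a\tau)(1-b)=1+aC^2/T$ and $b/(1-b)\le a$. Moreover $\Sigma(\lambda z)\le\lambda^2\Sigma(z)$ for $\lambda\ge1$, because $\mathcal G/\lambda\subseteq\mathcal G$. Jensen's inequality now gives $\mathbb E\Psi_T\ge e^{-ar'/2}$. By (9), $\mathcal E\le Rs_0+\omega ar'/2$, which is the stated bound. ∎

### 4.2 Scaling with a Private Loss Report

Theorem 1 shows that a dimension-free error needs some message beyond the noisy models. We replace the test loss of CRD by a private estimate of how the training loss changes when the current model is rescaled. This separates magnitude from direction as in [18]. The new point is that the magnitude is learned from its own message, whose sensitivity does not grow with $d$.

Put

$$T=\lceil C^2\rceil,\quad h=\frac1T,\quad L=\ln(2\rho C^2Un),\quad S=200\sqrt{r+L},\quad \lambda=\frac{\tanh(\sqrt L\,hC)}{hCS}.$$

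**Algorithm 2: UDP with one private scalar**

1. Set $Y_0=0$ and $\Phi_0=1$.
2. For $t=0,\dots,T-1$:
   - The server broadcasts $Y_t$ and $w^t=\lambda\Phi_tY_t$. It collects the noisy models with share $h$.
   - Each MT clips the numbers $-\langle\nabla f(w^t;z),Y_t\rangle$ to $[-CS,CS]$. It uploads their average, with Gaussian noise of standard deviation $2CS/(n\mu\sqrt h)$.
   - From these reports the server obtains $\hat q_t=hq_t+S\sqrt h\,\zeta_t$. Here $q_t$ is the overall clipped average and $\zeta_t\sim\mathcal N(0,1)$.
   - It sets $Y_{t+1}=Y_t+y_t$ and $\Phi_{t+1}=\Phi_t\exp(\sqrt L\,\hat q_t/S-Lh)$. If $\Phi_{t+1}>e^L$, it stops and returns $0$.
3. Return the average of the $w^t$.

**Theorem 3.** Let $C\ge\sqrt2$. Algorithm 2 satisfies $\sqrt2\mu$-Gaussian DP for each MT. For every $R\in[1,\rho]$ and every linear model in $\mathcal F(R,r)$,

$$\mathcal E\le203\,R\sqrt{r+\ln(2\rho C^2Un)} .$$

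*Proof:* See Appendix B. ∎

The bound does not involve $d$, and it covers the hinge losses used in Theorem 1. For $C\ge2$, running the algorithm with $\mu/\sqrt2$ restores the original privacy level and multiplies the bound by at most $\sqrt2$.

### 4.3 Complexity Analysis

Both algorithms add $O(d)$ server operations per round to UDP. Algorithm 2 also needs one inner product per sample, and it uses $\lceil C^2\rceil$ rounds.

Algorithm 1 is more expensive in communication. Theorem 2 reaches its limiting order at $T\ge dC^2/r$, and its limiting constant when $T\gg dC^2/r$. The lower bounds allow any number of rounds.

## 5 Evaluation Against Exhaustive Search

The work in [1] compared CRD experimentally with UDP at its best $T$. We make the corresponding comparison for model-only protocols analytically, and report no experiments. Let $\mathcal E_{\rm opt}(F)$ be the infimum over $T$ of the error of the last UDP model $w^T$, at a fixed learning rate $\eta$.

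**Theorem 4.** Let $d$ exceed an absolute constant, and let $\rho\ge d$, $C\ge(d\ln\rho)^{1/4}$ and $\eta\le1/(2C^3)$. For every model-only protocol there is a loss $F(w)=\gamma(R-\langle u,w\rangle)_+$, with $\|u\|=1$, $1\le\gamma\le C$ and $1\le R\le\rho$, on which

$$\mathcal E\ge c\sqrt{d\ln\rho}\ \mathcal E_{\rm opt}(F).$$

*Proof:* We first show that $\mathcal E_{\rm opt}\le3R/\gamma$ for every such loss. Take $T=\lceil2R/(\eta\gamma)\rceil$ and put $z_t=R-\langle u,w^t\rangle$. Then

$$z_{t+1}=z_t-\eta\gamma\mathbf 1\{z_t>0\}+\xi_t,$$

with independent $\xi_t\sim\mathcal N(0,\eta^2T)$. Consider the last $k<T$ with $z_k\le0$. If there is none, use $\eta\gamma T\ge2R$ instead. In both cases

$$(z_T)_+\le\eta\gamma+\max_{0\le k\le T}\sum_{t=k}^{T-1}\Big(\xi_t-\frac{\eta\gamma}2\Big).$$

The exponential martingale of the reversed walk shows that the maximum exceeds $x$ with probability at most $e^{-\gamma x/(\eta T)}$. The error is therefore at most $\eta\gamma^2+\eta T\le3R/\gamma$.

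Now apply Lemma 4 with $r=1$, $\alpha=1/8$ and $\gamma=\theta(d\ln\rho)^{1/4}$, for a small constant $\theta\le1/2$. If $E_0>\gamma^2$, some near instance has $\mathcal E\ge\gamma^2\mathcal E_{\rm opt}/3$. Otherwise (4) and $\rho\ge d$ give

$$\Xi\le c\,\rho^{\theta^4}\big(\theta^3\rho^{-1/4}\ln^{3/4}\rho\big)^{7/8}\le\frac18 .$$

Then $E_1\ge\gamma\rho/2$, so some far instance has $\mathcal E\ge\gamma^2\mathcal E_{\rm opt}/7$. ∎

Table 2 collects the worst-case bounds for one family of parameters.

**Table 2. Value of $\mathcal E/R$ for rank-one linear models, with $\rho=d$, $C\ge\gamma_*$, and $C,U,n$ at most polynomial in $d$**

| Setting | Bound |
|---|---|
| UDP with $R$ known [4] | $O(1)$ |
| Models only, earlier bounds [9], [10] | Between orders $\sqrt{\ln d}$ and $\sqrt d$ |
| Models only, Theorem 1 | $(1+o(1))(2d\ln d)^{1/4}$ |
| One private scalar per round, Theorem 3 | $O(\sqrt{\ln d})$ |

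## 6 Conclusion

We have determined the cost of choosing the training horizon from noisy models alone. It grows like the fourth root of the dimension even when tuned training is dimension-free. The loss reports in CRD thus supply information that the server cannot recover from the models. For linear models, one private scalar per round is a sufficient substitute.

Our results concern convex empirical losses, full participation and a fixed clipping threshold. We have not shown that the sharp constant can be reached by a rule that only changes $T$, or with a number of rounds independent of $d$. Extending Theorem 3 beyond linear models also remains open.

## Appendix A: Proof of Lemma 3

**Continuous time.** Let round $k$ occupy an interval of length $h_k$ in $[0,1]$, and realize its noise as the increment of a Brownian motion $W$. Revealing the whole path only helps the server. After subtracting the known gradient of $F_0$, the server observes

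$$dX_t=\gamma\,\chi_t(u)\,u\,dt+dW_t$$

under $P_1$, and a standard Brownian motion under $P_0$. Here $\chi_t(u)=\mathbf 1\{\langle u,w^k\rangle<\rho\}$ during round $k$, and $\chi_t=0$ after the last round.

Let $\mathcal H_t$ be generated by the server's randomness and by $X$ up to time $t$. Let $\pi$ be the uniform law on the sphere, and let $\pi_t$ be the posterior of $u$. Put

$$m_t=\gamma\int\chi_t(u)\,u\,\pi_t(du).$$

All expectations below are under $P_1$.

By Girsanov's theorem, the likelihood ratio $\Lambda^u_t$ of the run on $F_u$ against $P_0$ satisfies, at the true $u$,

$$\ln\Lambda_t^u\le\frac{\gamma^2t}2+M_t,\qquad M_t=\gamma\int_0^t\chi_s(u)\langle u,dW_s\rangle .$$

The mixture $\Lambda_t=\int\Lambda_t^u\,\pi(du)$ satisfies $d\Lambda_t=\Lambda_t\langle m_t,dX_t\rangle$. For bounded drifts, the innovation $X_t-\int_0^tm_s\,ds$ is an $\mathcal H_t$-Brownian motion [19], [20]. Hence

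$$\ln\Lambda_t=A_t+N_t,\qquad A_t=\frac12\int_0^t\|m_s\|^2ds,$$

where $N$ is a centered martingale with $\mathbb EN_t^2=2\mathbb EA_t\le\gamma^2$. Likewise $M$ is centered, with $\mathbb EM_t^2\le\gamma^2$. Since $d\pi_t/d\pi=\Lambda^u_t/\Lambda_t$,

$$J_t:=\mathrm{KL}(\pi_t\|\pi)\le\frac{\gamma^2t}2-A_t+\mathbb E[M_t\mid\mathcal H_t]-N_t.\tag{10}$$

We will use the entropy inequality $\int\phi\,d\pi_t\le J_t+\ln\int e^\phi d\pi$.

**Part 1).** Under $\pi$, the even moments of $\sqrt d\langle u,v\rangle$ are at most those of a standard Gaussian. Thus $\int e^{d\langle u,v\rangle^2/4}d\pi\le\sqrt2$. By (10), $\mathbb EJ_1\le\gamma^2/2$. The entropy inequality gives $\frac d4\mathbb E\langle u,v\rangle^2\le\gamma^2/2+\frac12\ln2$, which proves 1).

**Part 2).** Put $d'=d-3$. Under $\pi$, the variable $x=\langle u,v\rangle$ has density proportional to $(1-x^2)^{d'/2}$ on $[-1,1]$. The value of this density at zero is at most $\sqrt d/2$. Hence $\int(1-x^2)^{-d'/2}d\pi\le\sqrt d$. The entropy inequality and Jensen's inequality give

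$$-\frac{d'}2\ln\Big(1-\int x^2d\pi_t\Big)\le J_t+\frac12\ln d .$$

Choose $v$ parallel to $m_t$, so that $\|m_t\|^2\le\gamma^2\int x^2d\pi_t$. Together with (10), this gives

$$A_t'\le\frac{\gamma^2}2\Big[1-\exp\Big(-\frac{\gamma^2t-2A_t+e_t}{d'}\Big)\Big],\tag{11}$$

where $e_t=2(\mathbb E[M_t\mid\mathcal H_t]-N_t)_++\ln d$. Since $M_t$ and $N_t$ are centered, $\mathbb Ee_t\le2\gamma+\ln d$.

The function $k_t=K_{d'}(\gamma\sqrt t)$ satisfies (11) with equality when $e_t$ is replaced by zero. Indeed, $\exp(-(\gamma^2t-2k_t)/d')=d'/(d'+\gamma^2t)$. Whenever $A_t>k_t$, the bound $e^{-y}\ge1-y$ therefore yields

$$A'_t-k'_t\le\frac{\gamma^2e_t}{2(d'+\gamma^2t)}.$$

Integrating and taking expectations, with $k=k_1$, we obtain

$$\mathbb E(A_1-k)_+\le\Delta:=\frac12(2\gamma+\ln d)\ln\Big(1+\frac{\gamma^2}{d'}\Big).$$

We bound $\Delta$ using (4).

- If $\gamma^2\le d'$, then $k\ge\gamma^4/(8d')$. So $\Delta\le(\gamma^3+\gamma^2\ln d)/d'\le c(k^{3/4}+k^{1/2})$.
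- If $\gamma^2>d'$, then $k\ge\gamma^2/8$ and $d\le\gamma^2+3$. So $\Delta\le c\gamma^{3/2}\le ck^{3/4}$.

Consequently,

$$\mathbb E(\ln\Lambda_1-k)_+\le\Delta+\sqrt{2(k+\Delta)}\le D:=c\,(1+k^{3/4}).$$

By Markov's inequality, $\ln\Lambda_1>k+D/\alpha$ has $P_1$-probability at most $\alpha$. A change of measure on the complement gives

$$P_1(B)\le\alpha+e^{k+D/\alpha}P_0(B).$$

Finally, $D/\alpha\le\alpha k+\ln c_\alpha$ for a suitable $c_\alpha$. This proves 2). ∎

## Appendix B: Proof of Theorem 3

The scalar report has sensitivity $2CS/n$. Each of the two messages therefore spends the share $h$ per round, and the privacy claim follows from [14].

For the error bound, note that $hC^2\le1$, $L\ge\ln4$ and $\lambda\le1$. Apply (8) with $\xi=\sqrt LhC$ and $\chi=q_t/(CS)$. This gives

$$\mathbb E_t\Phi_{t+1}=\Phi_t\,e^{\sqrt Lhq_t/S-Lh/2}\le\Phi_t(1+\lambda hq_t).\tag{12}$$

Let

$$B_t=\sqrt h\sum_{k<t}\zeta_k,\qquad M_t=\sum_{k<t}\langle G_{k+1},W_{k+1}-W_k\rangle .$$

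The process $M$ is a martingale, because $G_{k+1}$ is determined before $Z_k$ is drawn. Consider the condition $\Phi_t\le e^L$ and the four noise conditions

$$B_t\ge-4\sqrt L,\quad M_t\le4S\sqrt L,\quad \sqrt{\Sigma(W_t)}\le\sqrt r+4\sqrt L,\quad \max_z|\langle x_z,W_t\rangle|\le4\sqrt L.\tag{13}$$

Let $\sigma$ be the first $t\le T$ at which one of these five conditions fails. Put $\sigma=T$ if none fails.

**No clipping occurs before $\sigma$.** We prove by induction that, for $t<\sigma$, we have $\|G_t\|\le S/2$ and nothing is clipped in round $t$. Put $A_t=h\sum_{k<t}\langle g_k,Y_k\rangle$. By the induction hypothesis,

$$\ln\Phi_t=\frac{\sqrt L}SA_t+\sqrt LB_t-Lht,$$

and so $A_t\le6S\sqrt L$. Summation by parts gives

$$A_t=\frac12\|G_t\|^2-\frac{h^2}2\sum_{k<t}\|g_k\|^2+\langle G_t,W_t\rangle-M_t .$$

Since $G_t/2\in\mathcal G$, we have $\langle G_t,W_t\rangle\ge-\Sigma(W_t)-\|G_t\|^2/4$. Therefore

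$$\frac14\|G_t\|^2\le A_t+M_t+\Sigma(W_t)+\frac12\le10S\sqrt L+2r+33L\le\frac{S^2}{16}.$$

It follows that $|\langle x_z,Y_t\rangle|\le S/2+4\sqrt L\le S$ for every sample, so nothing is clipped. This completes the induction. It also shows that $\|G_t\|\le S$ for all $t\le\sigma$.

**The noise conditions rarely fail.** Let $g$ attain the maximum that defines $\Sigma(z)$. Its optimality against $\theta g$, for $0\le\theta\le1$, gives $\Sigma(z)\ge\|g\|^2$. Since $\nabla\Sigma(z)=-2g$, the function $\sqrt\Sigma$ is $1$-Lipschitz. Moreover $\mathbb E\Sigma(W_t)\le r$, because $\Sigma$ is convex and $\Sigma(0)=0$.

By Gaussian concentration, at each fixed time the first and third conditions in (13) fail with probability at most $e^{-8L}$ each. The fourth fails with probability at most $2Un\,e^{-8L}$. Up to time $\sigma$, the martingale $M$ has conditionally Gaussian increments of total variance at most $S^2$. Hence $M_\sigma>4S\sqrt L$ has probability at most $e^{-8L}$. Since $TUn\le e^L$, the probability that (13) fails at time $\sigma$ is at most $5e^{-7L}$.

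**Summing the errors.** Let $Q=h\sum_{t<\sigma}\langle g_t,w^*-w^t\rangle$, which is nonnegative by convexity. By (12) and the absence of clipping,

$$0\le\mathbb EQ\le R\min\{S,C\}+1-\mathbb E\Phi_\sigma .$$

Three events cover all outcomes.

1. All five conditions hold through time $T$. The excess loss is then at most $Q$, so this event contributes at most $RS+1$.
2. We have $\Phi_\sigma>e^L$. This has probability at most $(1+\rho C)e^{-L}\le1/C$. The output is $0$, with excess loss at most $CR$. The contribution is at most $R$.
3. Condition (13) fails at time $\sigma$. On every outcome, the excess loss is at most $CR$ plus $Ce^L$ times the average over $t$ and $z$ of $C+|\langle x_z,W_t\rangle|$. This bound has $L^2$ norm at most $2e^{2L}$. By the Cauchy–Schwarz inequality, the contribution is at most $2\sqrt5\,e^{-3L/2}<1$.

Thus $\mathcal E\le R(S+3)\le203R\sqrt{r+L}$. ∎
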